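# Tight Bounds for Monotone $k$-Submodular Cover with Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone $k$-Submodular Cover, Nguyen, Tran, Giang and Pham reach a $(1-\delta)/2$ fraction of the threshold with $O(\log(1/\delta))$ times the optimal number of elements. We ask whether such a guarantee can also control the number of types used, as it must when each type has a setup cost. In the value-oracle model, with $k$ part of the input, the best factor achievable with polynomially many queries is $\Theta(1/\delta)$. For fixed $\delta\le 1/400$, staying within $1/(400\delta)$ times the optimal number of types requires $2^{\Omega(\sqrt n)}$ queries, however many of the $n$ elements are selected. Conversely, given bounds on the size and setup cost of some cover, a randomized algorithm with polynomially many queries exceeds them by factors of only $O(\log(1/\delta))$ and $O(1/\delta)$, respectively.

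**Keywords:** $k$-Submodular Cover · Bicriteria approximation · Setup costs · Query lower bound

## 1 Introduction

Many selection problems ask both which elements to choose and which of $k$ types to give each one. When the utility has diminishing returns, they are modeled by $k$-submodular functions. A solution is a **$k$-set** $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of a ground set $V$, where $|V|=n$. Its size is $|\mathbf x|=\sum_i|X_i|$, and it is a **cover** if $f(\mathbf x)\ge T$ for a given threshold $T$. The $k$-Submodular Cover ($\mathsf{kSC}$) problem asks for a smallest cover.

For monotone $f$, Nguyen, Tran, Giang and Pham [1] present the algorithm $\mathsf{FastSG}$, with a stated guarantee of utility $(1-\delta)T/2$ and size factor $O(\log(1/\delta))$. They ask whether this can be surpassed. Two partial answers follow from other work. With more queries, the greedy algorithm of [5] gives utility $T/2$ with size factor $1$. No constant fraction above $1/2$ is achievable for all $k$ with polynomially many queries [7,8].

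None of these results controls how many types are used. We determine how far the guarantee can be strengthened in this direction.

**Definition 1 ($\mathsf{kSC}$ with setup costs).** Given a monotone $k$-submodular function $f$, a threshold $0<T\le\max f$ and costs $\sigma_1,\dots,\sigma_k\ge0$, find a cover minimizing
$$c(\mathbf x)=|\mathbf x|+\sigma(\mathbf x),\qquad\text{where }\ \sigma(\mathbf x)=\sum_{i:X_i\ne\emptyset}\sigma_i .$$

The case $\sigma\equiv0$ is $\mathsf{kSC}$. Setup costs occur in both main applications of [1]. In **$k$-type Product Revenue Cover**, a product line must be launched before it is offered to anyone. In **Influence Threshold with $k$ topics**, each topic needs its own campaign.

Ignoring these costs can be very expensive. Let $f$ be additive and $T=n$. Give every element value $1$ under a common type and value $1.01$ under a private type. One type suffices for a cover, but giving each selected element its best type uses $\Omega(n)$ types.

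**Table 1.** Guarantees and lower bounds for monotone utilities. The first three numerical columns are factors. The row for Theorem 2 assumes that the size and number of types of a cover are given. The last row is for fixed $\delta\le1/400$.

| Reference | Size | Types | Utility | Queries |
|---|---|---|---|---|
| Streaming [3] | $O(1/\delta)$ | no bound | $(1-\delta)/2$ | polynomial |
| $\mathsf{FastSG}$ [1] | $O(\log(1/\delta))$ | no bound | $(1-\delta)/2$ | $\tilde O(nk)$ |
| Greedy [5] | $1$ | no bound | $1/2$ | $O(n^2k)$ |
| **Theorem 2** | $7+5\ln(1/\delta)$ | $72/\delta$ | $(1-\delta)/2$ | polynomial |
| Lower bound [8] | any | any | $\frac{k}{2k-1}+\epsilon$ | $2^{\Omega(n)}$ needed |
| **Corollary 1** | any | $1/(400\delta)$ | $(1-\delta)/2$ | $2^{\Omega(\sqrt n)}$ needed |

**Our contribution.** All results concern monotone functions given by a value oracle, with $k$ part of the input.

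- With polynomially many queries, utility $(1-\delta)T/2$ forces a factor $\Omega(1/\delta)$ in the number of types. Hence the logarithmic guarantee of [1] cannot be extended to setup costs. Utility $T/2$ forces a factor $\Omega(n^{1/3})$.
- We give a randomized algorithm with factor $O(1/\delta)$ for arbitrary setup costs. It keeps the size factor of [1] up to a constant.
- If every setup cost equals $\Lambda$, the best cost factor at utility $(1-\delta)T/2$ with $O((nk)^d)$ queries is $\Theta(\min\{1+\Lambda,1/\delta\})$. Here $d\ge6$ is fixed, and the constants in $\Theta$ depend only on $d$.

**Additional Related Works.** The $\mathsf{kSC}$ problem was introduced in [2]. It was extended to element weights in [3] and to a matroid constraint in [4]. For unconstrained monotone maximization, Iwata, Tanigawa and Yoshida [7] obtained the ratio $k/(2k-1)$ and an oracle barrier at $(k+1)/(2k)$. Chen [8] recently lowered the barrier to $k/(2k-1)$. These barriers lie above $1/2$, whereas ours applies below it.

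The closest work on setup costs is by Cellinese, D'Angelo, Monaco and Velaj [9]. They assign elements to bins with opening costs, and reach a $1/2-\epsilon$ fraction of the optimum with an $O(\log(1/\epsilon))$ budget violation. Their utility depends only on the selected elements. Our lower bound shows that no such guarantee is possible once it also depends on the assignment.

We use several known ideas. Hidden random partitions appear in [7,10]. The function $a+b-P_1(a,b)$ in Section 3 is, up to scaling, the limit as $k\to\infty$ of Chen's kernel [8]. The new ingredients of the lower bound are the nesting of two such kernels and a penalty on heavily used types. The algorithm combines the hybrid-solution argument of [5,6,7] with multiplicative weights in the style of Garg and Könemann [11].

**Organization.** Section 2 fixes notation. Section 3 proves the lower bounds, Section 4 gives the matching algorithm, and Section 5 lists open questions.

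## 2 Preliminaries

**$k$-set notions.** Let $supp(\mathbf x)=\bigcup_iX_i$, and let $\ell(\mathbf x)$ be the number of nonempty sets $X_i$. We write $\mathbf x\sqsubseteq\mathbf y$ if $X_i\subseteq Y_i$ for all $i$. For $A$ disjoint from $supp(\mathbf x)$, the $k$-set $\mathbf x\sqcup(A,i)$ is obtained by adding $A$ to $X_i$. The empty $k$-set is $\mathbf 0$, and $t_+=\max\{t,0\}$.

**$k$-submodular function.** For $e\notin supp(\mathbf x)$, let $\Delta_{(e,i)}f(\mathbf x)=f(\mathbf x\sqcup(\{e\},i))-f(\mathbf x)$. By the characterization of Ward and Živný [6], $f$ is monotone and $k$-submodular if and only if
$$\Delta_{(e,i)}f(\mathbf x)\ge\Delta_{(e,i)}f(\mathbf y)\ge0\qquad(\mathbf x\sqsubseteq\mathbf y,\ e\notin supp(\mathbf y),\ i\in[k]).\tag{1}$$
We assume $f(\mathbf 0)=0$. Replacing $f$ by $\min\{f,T\}$ preserves (1). A query returns the value of one $k$-set.

**Bicriteria approximation algorithm.** Let $\mathsf{opt}$ be the least cost of a cover. An $(\alpha,\alpha')$-bicriteria algorithm returns, with probability at least $1/2$, a $k$-set $\mathbf s$ with $c(\mathbf s)\le\alpha\cdot\mathsf{opt}$ and $f(\mathbf s)\ge\alpha'T$.

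**Known results.** We use two facts.

- **Greedy [5].** For $B\le n$, adding a pair of largest marginal gain $B$ times gives at least half the value of every $k$-set of size $B$.
- **Tail bound [12].** Let $S$ be the sum of a uniform sample, drawn without replacement, from a list of numbers in $[0,1]$. Then for $a>0$,
$$\Pr[S\ge a]\le(\mathrm e\,\mathbb E[S]/a)^a.\tag{2}$$

## 3 Lower Bound on the Number of Types

We construct instances in which $r$ hidden types form a cover. We first verify that the function is monotone and $k$-submodular, and then show that few queries reveal nothing about the cover.

### 3.1 The Hard Instance

Fix a real $\beta\ge1$ and integers $N\ge1$ and $r\ge\max\{2N,10^8\beta^2\}$. Set
$$n=rN,\qquad k=r^2,\qquad\tau=\frac1{4\beta},\qquad\eta=\frac1{1600\beta},\qquad T=1-\eta.$$
Choose a uniformly random set $I\subseteq[k]$ of $r$ types. Then choose a uniformly random partition $(O_i)_{i\in I}$ of $V$ into sets of size $N$. Put $O_i=\emptyset$ for $i\notin I$, and let $\mathbf o=(O_1,\dots,O_k)$.

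The idea is as follows. An algorithm that has not found $\mathbf o$ sees utility about $m-m^2/2$, where $m\le1$ is the effective mass of its solution. Using only $\beta r$ types wastes an $\Omega(\tau)$ fraction of the mass. This alone loses only order $\tau^2$, because the curve is flat at $m=1$. However, the waste also keeps the marginal gains away from zero. That margin lets us subtract a penalty of order $\tau$ without losing monotonicity.

For $j\in\{1,2\}$ and $a,b\ge0$, define
$$P_j(a,b)=\int_0^{a+b}\min\{v,b+\eta\}^j\,dv.$$

**Lemma 1.** *The functions $P_1,P_2$ are continuously differentiable, and:*

1. *their partial derivatives are nonnegative and nondecreasing in both variables;*
2. *$P_j(a,b)\le(a+b)^{j+1}/(j+1)$, with equality if $a\le\eta$, and $P_j(a,0)\le\eta^ja$;*
3. *both partial derivatives of $P_1$ are at most $a+b$;*
4. *if $a+b\le1$, both partial derivatives of $P_2$ are at most $2(b+\eta)$.*

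*Proof.* Item 2 follows from the definition. For $a\ge\eta$ we have $P_j=(b+\eta)^{j+1}/(j+1)+(a-\eta)(b+\eta)^j$. Therefore, for all $a,b\geq 0$,
$$\partial_aP_j=(b+\min\{a,\eta\})^j,\qquad\partial_bP_1=a+b,$$
$$\partial_bP_2=(b+\min\{a,\eta\})^2+2(a-\eta)_+(b+\eta).$$
This gives items 1 and 3, and also $\partial_aP_2\le\partial_bP_2$. Now let $a+b\le1$. If $a\le\eta$, then $\partial_bP_2=(a+b)^2\le b+\eta$. Otherwise $\partial_bP_2=(b+\eta)(b+2a-\eta)\le2(b+\eta)$. ∎

For a $k$-set $\mathbf x$ and a type $i$ we use the following notation.

- $a_i=|X_i\cap O_i|/N$ and $b_i=|X_i\setminus O_i|/N$.
- $t_i=\min\{a_i+b_i,2\}$ is the *load* of type $i$.
- $h_i=\min\{1,\ a_i+b_i-\frac12P_1(a_i,b_i)\}$ if $a_i+b_i\le2$, and $h_i=1$ otherwise.
- $z_i=(t_i+h_i)/2$ is the *effective load*, and $u_i=(t_i-\tau)_+$ is the *excess load*.
- $Z=\frac1r\sum_{i\in I}z_i$ and $\bar Z=\frac1r\sum_{i\notin I}z_i$. Likewise $U=\frac1r\sum_{i\in I}u_i$ and $\bar U=\frac1r\sum_{i\notin I}u_i$.

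The utility function is
$$f(\mathbf x)=(1+\eta)(Z+\bar Z)-P_1(Z,\bar Z)-\frac\tau8P_2(U,\bar U).\tag{3}$$

**Lemma 2.** *The function $f$ is monotone and $k$-submodular, $f(\mathbf 0)=0$, and $f(\mathbf o)\ge T$.*

*Proof.* On the region $a+b\le2$, Lemma 1 shows that $a+b-\frac12P_1(a,b)$ has nonnegative, nonincreasing partial derivatives. Its value is at least $1$ when $a+b=2$. Hence $h_i$ is a monotone submodular function of $X_i$, and it equals $1$ once $|X_i|\ge2N$. Also $0\le h_i\le t_i$, so $z_i\le t_i$.

For $i\notin I$ we have $a_i=0$, so $z_i=t_i-t_i^2/8$. The inequality $t_i^2\ge4\tau(t_i-\tau)_+$ then gives $z_i\le t_i-\tau u_i/2$. Since $\sum_it_i\le r$, every $k$-set satisfies
$$Z+\bar Z\le1-\frac\tau2\bar U,\qquad U+\bar U\le1.\tag{4}$$

*Monotonicity.* Add a pair $(e,i)$ to $\mathbf x$. If $|X_i|\ge2N$, then $t_i$ and $h_i$ do not change, and the marginal gain is $0$.

Otherwise $t_i$ grows by $1/N$. So $z_i/r$ grows by some $\zeta\ge1/(2n)$, and $u_i/r$ grows by some $\xi\in[0,1/n]$. Let $\nu=(1,0)$ if $i\in I$ and $\nu=(0,1)$ if not. Then
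$$\Delta_{(e,i)}f(\mathbf x)=\int_0^\zeta\Big(1+\eta-\partial_\nu P_1\big((Z,\bar Z)+v\nu\big)\Big)dv-\frac\tau8\int_0^\xi\partial_\nu P_2\big((U,\bar U)+v\nu\big)\,dv.\tag{5}$$
Let $\bar U'$ be the value of $\bar U$ after the addition. Apply Lemma 1, together with (4) for the enlarged $k$-set. The first integrand is at least $\eta+\frac\tau2\bar U'\ge\frac\tau2(\bar U'+\eta)>0$. The second is at most $2(\bar U'+\eta)$. Thus
$$\Delta_{(e,i)}f(\mathbf x)\ge\frac1{2n}\cdot\frac\tau2(\bar U'+\eta)-\frac\tau8\cdot\frac2n(\bar U'+\eta)=0.$$

*Diminishing returns.* Let $\mathbf x\sqsubseteq\mathbf y$ and $e\notin supp(\mathbf y)$. If $|Y_i|\ge2N$, the marginal gain at $\mathbf y$ is $0$, and (1) holds.

Otherwise (5) applies at both $k$-sets. When we pass from $\mathbf x$ to $\mathbf y$, none of $Z,\bar Z,U,\bar U$ decreases. The length $\zeta$ does not increase, because $h_i$ is submodular. The length $\xi$ does not decrease, because $(t-\tau)_+$ is convex. Both integrands are nonnegative on their intervals. By Lemma 1(1), the first integral therefore does not increase and the second does not decrease. This proves (1).

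*Values.* Clearly $f(\mathbf 0)=0$. At $\mathbf o$ we have $\bar Z=\bar U=0$. Each $i\in I$ has $t_i=1$ and $h_i\ge1-\eta/2$, so $Z\ge1-\eta/4$. By Lemma 1(2),
$$f(\mathbf o)\ge(1+\eta)Z-\eta Z-\tau\eta^2/8\ge1-\eta.\qquad∎$$

### 3.2 Query Complexity

Define the reference function
$$f_0(\mathbf x)=(1+\eta)m-\frac{m^2}2-\frac{\tau u^3}{24},\qquad m=\frac1r\sum_{i=1}^k\Big(t_i-\frac{t_i^2}8\Big),\quad u=\frac1r\sum_{i=1}^ku_i.$$
It depends only on the sizes $|X_i|$, and not on $I$ or the partition.

**Lemma 3.** *For every fixed $k$-set $\mathbf x$, $\ \Pr[f(\mathbf x)\ne f_0(\mathbf x)]\le2r^{1-\eta N/2}$.*

*Proof.* Consider two conditions:

- (i) $\sum_{i\in I}t_i\le\eta r$;
- (ii) $a_i\le\eta$ for every $i\in I$ with $|X_i|<2N$.

Under (ii), $h_i=t_i-t_i^2/4$ for all $i$, including those with $t_i=2$. Hence $Z+\bar Z=m$. Under (i), $Z\le\eta$ and $U\le\eta$. If both conditions hold, Lemma 1(2) gives $f(\mathbf x)=f_0(\mathbf x)$.

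The choice of $r$ ensures $2\mathrm e/(\eta r)\le r^{-1/2}$. The sum $\sum_{i\in I}t_i/2$ has terms in $[0,1]$ and mean at most $r^2/(2k)=1/2$. By (2) and $r\ge2N$, condition (i) fails with probability at most $(\mathrm e/(\eta r))^{\eta r/2}\le r^{-\eta N/2}$.

Given $I$, each $O_i$ with $i\in I$ is a uniform $N$-subset of $V$. If $|X_i|<2N$, then $|X_i\cap O_i|$ has mean at most $2N/r$. By (2), it exceeds $\eta N$ with probability at most $(2\mathrm e/(\eta r))^{\eta N}\le r^{-\eta N/2}$. A union bound over these at most $r+1$ events completes the proof. ∎

**Lemma 4.** *If $0\le\delta\le1/(400\beta)$ and $\ell(\mathbf x)\le\beta r$, then $f_0(\mathbf x)<(1-\delta)T/2$.*

*Proof.* We have $m\le1$ and $u\ge m-\tau\ell(\mathbf x)/r\ge m-1/4$. Write
$$f_0(\mathbf x)=\frac12+\eta m-\frac{(1-m)^2}2-\frac{\tau u^3}{24}.$$
If $m\le7/8$, then $(1-m)^2/2\ge1/128\ge\tau/100$. Otherwise $u\ge5/8$, and $\tau u^3/24\ge\tau/100$. Since $\tau/100=4\eta$, in both cases $f_0(\mathbf x)\le1/2-3\eta$. On the other hand $\delta\le4\eta$, so $(1-\delta)T/2\ge1/2-5\eta/2$. ∎

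**Theorem 1.** *Let $\beta\ge1$ and $0\le\delta\le1/(400\beta)$, and let $N\ge1$ and $r\ge\max\{2N,10^8\beta^2\}$ be integers. The random instance (3) has $n=rN$, $k=r^2$, and a cover with $r$ types. Any randomized algorithm making at most $Q$ queries outputs a $k$-set $\mathbf s$ with*
$$f(\mathbf s)\ge(1-\delta)T/2\qquad\text{and}\qquad\ell(\mathbf s)\le\beta r$$
*with probability at most $2(Q+1)\,r^{1-N/(3200\beta)}$, taken over the instance and its own random bits.*

*Proof.* The cover is given by Lemma 2. Fix the random bits, and run the algorithm for at most $Q$ queries with answers from $f_0$. Its queries and its output form at most $Q+1$ $k$-sets that do not depend on the instance.

By Lemma 3, $f$ and $f_0$ agree on all of them except with the stated probability. When they agree, induction on the queries shows that the run on $f$ is the same. Its output then satisfies $f(\mathbf s)=f_0(\mathbf s)$, so by Lemma 4 it violates one of the two requirements. Averaging over the random bits proves the theorem. ∎

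**Corollary 1.** *The following hold for algorithms that succeed with probability at least $1/2$ on every instance.*

1. *Fix $0<\delta\le1/400$. Reaching $(1-\delta)T/2$ with at most $1/(400\delta)$ times the fewest types of a cover requires $2^{\Omega(\sqrt n)}$ queries, even when $k=2n$. So does a $\big(\frac1{800\delta},\frac{1-\delta}2\big)$-bicriteria approximation with setup costs.*
2. *Fix an integer $d\ge1$, $\Lambda\ge0$ and $0\le\delta\le1/2$, and let all setup costs equal $\Lambda$. Every $\big(\alpha,\frac{1-\delta}2\big)$-bicriteria algorithm with $O((nk)^d)$ queries has $\alpha=\Omega(\min\{(1+\Lambda)/d,\,1/\delta\})$, where $1/0=\infty$.*
3. *Fix an integer $d\ge1$. An algorithm that reaches $T/2$ with $O((nk)^d)$ queries cannot guarantee $o(n^{1/3})$ times the fewest types of a cover.*

*Proof.* If all setup costs equal $\Lambda\ge N$, then $\mathsf{opt}\le c(\mathbf o)\le2\Lambda r$. Hence
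$$c(\mathbf s)\le(\beta/2)\,\mathsf{opt}\quad\Longrightarrow\quad\ell(\mathbf s)\le\beta r.\tag{6}$$

For item 1, take $\beta=1/(400\delta)$, $r=2N$ and $\Lambda=N$, and let $N\to\infty$. Then $n=2N^2$ and $k=2n$. Apply Theorem 1 and (6).

For the other items, note that $nk\le r^4$. If $N\ge19200d\beta$, Theorem 1 requires $Q+1\ge r^{6d-1}/4$. This is not $O((nk)^d)$ as $r\to\infty$.

For item 2, take $N=\lfloor\Lambda\rfloor$ and $\beta=\min\{1/(400\delta),N/(19200d)\}$. If $\beta\ge1$, letting $r\to\infty$ and using (6) gives $\alpha>\beta/2$. If $\beta<1$, the claimed bound is a constant. It holds because an instance covered by a single pair forces $\alpha\ge1$.

For item 3, let $\beta\to\infty$ through the integers, with $N=19200d\beta$ and $r=10^8\beta^2$. Then $n=\Theta(\beta^3)$. ∎

## 4 Randomized Block Greedy Algorithm

We first describe $\mathsf{BGOpt}$, which is given bounds on the size and setup cost of a cover. The full algorithm $\mathsf{BlockGreedy}$ tries a polynomial number of such bounds.

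### 4.1 $\mathsf{BGOpt}$ Algorithm

The input includes $\delta\in(0,1/2]$, an integer $B\le n$ and a number $C>0$. Assume that some cover $\mathbf o=(O_1,\dots,O_k)$ satisfies $|\mathbf o|\le B$ and $\sigma(\mathbf o)\le C$. Replace $f$ by $\min\{f/T,1\}$, so that $f(\mathbf o)=1$.

Each iteration adds a *block*, which is a set of elements that all receive the same type. A block may take elements that $\mathbf o$ needs for other types. To limit this loss, we draw it from a list in which no element appears too often.

For the current solution $\mathbf s$ we use the following notation.

- $F=V\setminus supp(\mathbf s)$ is the set of free elements, and $D=1-2f(\mathbf s)$.
- $g_i(A)=f(\mathbf s\sqcup(A,i))-f(\mathbf s)$ for $A\subseteq F$. This function is monotone and submodular. Write $g_i(e\mid A)=g_i(A\cup\{e\})-g_i(A)$.
- Given prices $p_e\ge0$, the set $A_i(p)$ is built greedily from $\emptyset$. Each step adds a free element with largest *surplus* $g_i(e\mid A)-p_e$. The process stops when $|A|=B$ or no surplus is positive.
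- The block $(A_i(p),i)$ is *admissible* for a parameter $\theta$ if it is nonempty, $\sigma_i\le C$, and $g_i(A_i(p))\ge\theta\sigma_i/C$.
- $R$ is the increase in $f$ from adding to $\mathbf s$ all elements of $supp(\mathbf o)\cap F$, with their types in $\mathbf o$. It is used only in the analysis.

All ties are broken by a fixed rule, and $p(A)=\sum_{e\in A}p_e$.

> **Algorithm 1: $\mathsf{BGOpt}(B,C,\delta)$**
>
> Start with $\mathbf s=\mathbf 0$ and repeat the following iteration.
>
> 1. Set $\gamma=\delta/(12\sqrt D)$, $\theta=\gamma D/6$ and $L=2\ln(n+1)/\gamma^2$. Start an empty list. Set $y_e=0$ for $e\in F\cup\{*\}$, where $*$ is an extra index that tracks size.
> 2. While $\max_ey_e<L$:
>    - (a) Put $w_e=(1+\gamma)^{y_e}$ and $W=\sum_{e\in F\cup\{*\}}w_e$.
>    - (b) Find the largest multiple $\rho\in(0,1]$ of $\theta$ for which the prices $p_e=\rho(w_e+w_*/B)/W$ give an admissible block $(A,i)$. If there is none, **fail**.
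>    - (c) If $D-2g_i(A)\le\delta$, **return** $\mathbf s\sqcup(A,i)$.
>    - (d) Append $(A,i)$ to the list. Add $1$ to $y_e$ for each $e\in A$, and add $|A|/B$ to $y_*$.
> 3. Draw $(A,i)$ uniformly from the list and set $\mathbf s\leftarrow\mathbf s\sqcup(A,i)$.

By step 2(c), we have $D>\delta$ at the start of every iteration. In particular $\gamma\le1/12$.

**Lemma 5.** *Let $A=A_i(p)$. Then $g_i(A)\ge p(A)$. Moreover, every $O\subseteq F$ with $|O|\le B$ satisfies $g_i(O)\le2g_i(A)+p(O)$.*

*Proof.* The chosen surpluses are positive and sum to $g_i(A)-p(A)$, which gives the first claim.

Let $e\in O\setminus A$. If $|A|<B$, the final surplus of $e$ is at most $0$. If $|A|=B$, submodularity and the greedy rule make it at most each of the $B$ chosen surpluses. In both cases $g_i(e\mid A)\le p_e+g_i(A)/B$. The second claim now follows from $g_i(O)\le g_i(A)+\sum_{e\in O\setminus A}g_i(e\mid A)$. ∎

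**Lemma 6.** *An iteration that starts with $R\ge D/2$ does not fail. If it reaches step 3, there is $q>0$ such that the random block and its gain $g=g_i(A)$ satisfy*
$$\Pr[e\in A]\le q\ \ (e\in F),\qquad\mathbb E|A|\le Bq,\qquad\mathbb E[g]\ge(1-2\gamma)Rq.$$

*Proof.* The prices in step 2(b) satisfy $p(supp(\mathbf o)\cap F)\le\rho$, because $|\mathbf o|\le B$. Suppose they give no admissible block. Then $g_i(A_i(p))\le\theta\sigma_i/C$ for every type used by $\mathbf o$. By (1) and Lemma 5,
$$R\le\sum_{i:O_i\ne\emptyset}g_i(O_i\cap F)\le2\theta+\rho.$$
So every $\rho\in(0,R-2\theta)$ gives an admissible block. Since $3\theta=\gamma D/2\le\gamma R$ and $R\le1$, the interval $[R-3\theta,R-2\theta)$ contains a multiple of $\theta$ in $(0,1]$. Hence step 2(b) succeeds, with $\rho\ge(1-\gamma)R$.

Appending $(A,i)$ increases $W$ by at most
$$\gamma\Big(\sum_{e\in A}w_e+\frac{|A|}Bw_*\Big)=\frac{\gamma Wp(A)}\rho\le\frac{\gamma Wg_i(A)}{(1-\gamma)R}.$$
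Suppose the final list has $M$ blocks with total gain $G$, and let $L'=\max_ey_e\ge L$. Initially $W\le n+1$, so
$$L'(\gamma-\gamma^2/2)\le L'\ln(1+\gamma)\le\ln(n+1)+\frac{\gamma G}{(1-\gamma)R}.$$
As $\ln(n+1)\le\gamma^2L'/2$, we obtain $G\ge(1-\gamma)^2RL'$. All three claims follow with $q=L'/M$. ∎

**Lemma 7.** *Consider an iteration that starts with $R\ge D/2$ and reaches step 3. In expectation, $\Phi$ does not decrease and $\Psi$ does not increase, where*
$$\Phi=R-D-\tfrac\delta4\sqrt D,\qquad\Psi=D\,(3/2)^{|\mathbf s|/B}.$$

*Proof.* Primes denote values after the iteration. From $D'=D-2g$ we get
$$g\le\sqrt D\,\big(\sqrt D-\sqrt{D'}\big).\tag{7}$$

Add the elements of $supp(\mathbf o)\cap F$ to $\mathbf s$ in a fixed order, with their types in $\mathbf o$. Let $\mu_e\ge0$ be the marginal gain of $e$ in this process, and put $\mu_e=0$ for all other elements. Then $\sum_e\mu_e=R$.

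If we skip the elements of $A$, the other marginal gains do not decrease. Adding $(A,i)$ afterwards does not decrease $f$. Hence $f(\mathbf s')+R'\ge f(\mathbf s)+R-\mu(A)$, that is,
$$R'-D'\ge R-D+g-\mu(A).$$
By Lemma 6 and $\gamma\le1/12$, we have $\mathbb E[\mu(A)]\le Rq\le(1+3\gamma)\mathbb E[g]$. By (7), $3\gamma g\le\frac\delta4(\sqrt D-\sqrt{D'})$. Together these give $\mathbb E[\Phi']\ge\Phi$.

For $\Psi$, use $(3/2)^x\le1+x/2$ on $[0,1]$ to obtain
$$\mathbb E\big[D'(3/2)^{|A|/B}\big]\le D-2\mathbb E[g]+Dq/2\le D.$$
The last step holds because $2\mathbb E[g]\ge(1-2\gamma)Dq$. ∎

**Theorem 2.** *Let $f$ be monotone and $k$-submodular, and let $\delta\in(0,1/2]$. Algorithm 1 makes $O(n^4k\,\delta^{-7/2}\log n)$ queries. Suppose that some cover has size at most $B$ and setup cost at most $C$. Then, with probability at least $\delta/10$, it returns $\mathbf s$ with*
$$f(\mathbf s)\ge\frac{1-\delta}2T,\qquad|\mathbf s|\le\Big(7+5\ln\frac1\delta\Big)B,\qquad\sigma(\mathbf s)\le\frac{72}\delta C.$$
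*Thus $\lceil(10/\delta)\ln(1/\delta)\rceil$ independent runs find such a solution with probability at least $1-\delta$.*

*Proof.* Blocks are nonempty. So there are at most $n+1$ iterations, each executing step 2(b) at most $BL+1$ times, where $L=O(\delta^{-2}\log n)$. Step 2(b) tries $O(\delta^{-3/2})$ values of $\rho$, using $O(knB)$ queries for each. This gives the query bound.

Any returned solution has the required utility by step 2(c). By admissibility, $\theta=\delta\sqrt D/72$ and (7), a block added in step 3 has
$$\sigma_i\le\frac{Cg}\theta\le\frac{72C}\delta\big(\sqrt D-\sqrt{D'}\big).$$
These bounds sum to at most $72C(1-\sqrt\delta)/\delta$. The last block costs at most $C$, so $\sigma(\mathbf s)\le72C/\delta$.

Let $J$ be the first iteration that starts with $R<D/2$ or in which the algorithm stops. Steps 1 and 2 are deterministic, so $J$ is a bounded stopping time for the sequence of starting solutions. Initially $R=D=1$. By Lemma 7, at the start of iteration $J$,
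$$\mathbb E[R-D]\ge-\delta/4,\qquad\mathbb E[\Psi]\le1.$$

Let $\pi$ be the probability that $R\ge D/2$ at this moment. In that event iteration $J$ returns a solution, by Lemma 6, and $R-D\le1$. Otherwise $R-D<-D/2<-\delta/2$. Therefore $\pi-(1-\pi)\delta/2\ge-\delta/4$, which gives $\pi\ge\delta/5$.

Since $D>\delta$, Markov's inequality shows that $(3/2)^{|\mathbf s|/B}>10/\delta^2$ at this moment with probability at most $\delta/10$. The last block has at most $B$ elements. So, with probability at least $\delta/10$, a solution is returned and its size is at most
$$\big(1+\log_{3/2}(10/\delta^2)\big)B\le\big(7+5\ln(1/\delta)\big)B.\qquad∎$$

### 4.2 $\mathsf{BlockGreedy}$ Algorithm

> **Algorithm 2: $\mathsf{BlockGreedy}(\delta)$**
>
> 1. For each $B\in[n]$ and each $C\in\{1+j\sigma_i:i,j\in[k]\}$, run $\mathsf{BGOpt}(B,C,\delta)$ independently $\lceil(10/\delta)\ln(1/\delta)\rceil$ times.
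> 2. Return the cheapest solution found.

**Theorem 3.** *Let $\delta\in(0,1/2]$. For monotone $\mathsf{kSC}$ with arbitrary nonnegative setup costs, Algorithm 2 returns a $\big(\frac{144}\delta,\frac{1-\delta}2\big)$-bicriteria approximation with probability at least $1-\delta$. It makes $O(n^5k^3\delta^{-5}\log n)$ queries.*

*Proof.* Let $\mathbf o$ be an optimal cover, and let $i$ be its most expensive type. Since $\sigma_i\le\sigma(\mathbf o)\le k\sigma_i$, one of the guesses has $B=|\mathbf o|$ and $\sigma(\mathbf o)\le C\le1+2\sigma(\mathbf o)$. By Theorem 2 and $|\mathbf o|\ge1$, with probability at least $1-\delta$ some run returns a solution of cost at most
$$\big(7+5\ln(1/\delta)\big)|\mathbf o|+\frac{72}\delta\big(1+2\sigma(\mathbf o)\big)\le\frac{144}\delta c(\mathbf o).$$
Every returned solution has the required utility. There are at most $nk^2$ guesses, which gives the query bound. ∎

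**Corollary 2.** *Fix an integer $d\ge6$, $\Lambda\ge0$ and $\delta\in[0,1/2]$, and let all setup costs equal $\Lambda$. The best cost factor achievable at utility $(1-\delta)T/2$ with $O((nk)^d)$ queries is $\Theta(\min\{1+\Lambda,1/\delta\})$. The constants in $\Theta$ depend only on $d$.*

*Proof.* The lower bound is Corollary 1(2). For $\delta>0$, Theorem 3 gives the factor $144/\delta$. The greedy algorithm of [5] reaches $T/2$ within $|\mathbf o|$ steps, where $\mathbf o$ is an optimal cover. Each step costs at most $1+\Lambda$, so this gives the factor $1+\Lambda$. ∎

## 5 Conclusions

At utility $(1-\delta)T/2$, the logarithmic size guarantee for monotone $\mathsf{kSC}$ can be combined with a guarantee on the number of types. With polynomially many value queries, the best factor for the latter is $\Theta(1/\delta)$, and allowing larger solutions does not change its order.

Three questions remain. The constants $1/400$ and $72$ are far apart, and the exact trade-off is open. Our algorithm makes many more queries than $\mathsf{FastSG}$, and we do not know whether $\tilde O(nk)$ queries suffice. Finally, our lower bound concerns general oracles and large $k$. The specific revenue and influence objectives of [1] may admit better factors.

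## References

1. Nguyen, H.T., Tran, T.D., Giang, N.L., Pham, C.V.: Fast stochastic greedy algorithm for $k$-submodular cover problem. arXiv:2511.00869 (2025)
2. Pham, P.N.H., Co, Q.T.N., Su, A.N., Pham, P.T., Pham, C.V., Snášel, V.: $k$-submodular cover problem: Application and algorithms. In: SoICT, pp. 442–449 (2022)
3. Wang, W., Gutin, G., Mao, Y., Du, D., Zhang, X.: Streaming algorithms for the $k$-submodular cover problem. arXiv:2312.03593 (2023)
4. Li, X., Du, D., Liu, Q., Zhou, Y., Li, M.: $k$-submodular cover problem with a matroid constraint. arXiv:2610.26989 (2026)
5. Ohsaka, N., Yoshida, Y.: Monotone $k$-submodular function maximization with size constraints. In: NIPS, pp. 694–702 (2015)
6. Ward, J., Živný, S.: Maximizing $k$-submodular functions and beyond. ACM Trans. Algorithms 12(4) (2016)
7. Iwata, S., Tanigawa, S., Yoshida, Y.: Improved approximation algorithms for $k$-submodular function maximization. In: SODA, pp. 404–413 (2016)
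8. Chen, S.: A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677 (2026)
9. Cellinese, F., D'Angelo, G., Monaco, G., Velaj, Y.: Generalized budgeted submodular set function maximization. In: MFCS (2018). arXiv:1808.03085
10. Mirrokni, V., Schapira, M., Vondrák, J.: Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In: EC, pp. 70–77 (2008)
11. Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. 37(2), 630–652 (2007)
12. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963), Theorems 1 and 4
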